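\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{defn}[prop]{Definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\G}{\mathcal G}
\newcommand{\Rp}{\mathbf R_+}
\newcommand{\Zp}{\mathbf Z_+}

\title{A moment criterion for quasi-geometric infinite divisibility\\ under a sharp tail condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the distributions $F$ on $\Rp$ that generate a geometrically infinitely divisible Poisson mixture at some intensity. Suppose that $F$ has unbounded support and that $F*F\le CF$ outside a bounded set, with $C<3$. We show that $F$ has this property if and only if certain explicit polynomials in its finite moments are positive. In particular, no further condition is needed when the second moment is infinite. The criterion fails for $C=3$. Its counterpart for classical infinite divisibility holds for $C<4$ and fails for $C=4$. We also show that geometric infinite divisibility on $\Rp$ is preserved when the L\'evy measure is multiplied by $w(x)^x$, where $w$ is nondecreasing with values in $[0,1]$. This gives a sufficient condition on the L\'evy measure of an infinitely divisible Poisson mixture, which is also necessary in the log-convex and log-concave cases.
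\end{abstract}

{\small
\noindent\textit{Keywords and Phrases:} Poisson mixture, compound geometric distribution, subexponential density, L\'evy measure, log-convexity, log-concavity.

\noindent\textit{AMS Subject Classification:} 60E07}

\section{Introduction}

A random variable (rv) is geometrically infinitely divisible (g.i.d.), in the sense of Klebanov et al.\ (1984), when for each $p\in(0,1)$ it is distributed as a sum of iid terms whose number is independent of them and geometric on $\{1,2,\dots\}$ with mean $1/p$. On $\Zp=\{0,1,\dots\}$ the g.i.d.\ laws are the compound geometric ones. On $\Rp=[0,\infty)$ they are the laws with Laplace--Stieltjes transform (LST) $1/(1+\psi)$, where $\psi(0)=0$ and $\psi'$ is completely monotone (see Aly and Bouzar (2000)). All of them are infinitely divisible (i.d.).

Let $X$ be an $\Rp$-valued rv with distribution $F$ and LST $\phi$, and let $N_\la(\cdot)$ be an independent Poisson process of intensity $\la>0$. Puri and Goldie (1979) called $F$ $\la$-quasi-infinitely divisible ($\la$-q.i.d.) when the Poisson mixture $N_\la(X)$ is i.d. Bouzar (2021) called $F$ $\la$-quasi-geometric infinitely divisible when $N_\la(X)$ is g.i.d. We write $\G_\la$ for the latter class and put $\G_*=\bigcup_{\la>0}\G_\la$. Bouzar's basic characterization (his Proposition 2.2) states that $F\in\G_\la$ if and only if
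\begin{equation}\label{D}
D_n(\la)\ge0\quad\text{for all }n\ge1,\qquad\text{where }D_n(\tau)=(-1)^{n-1}\frac{d^n}{d\tau^n}\,\frac1{\phi(\tau)} .
\end{equation}
To place $F$ in $\G_*$ by this result, one must verify infinitely many inequalities at a common, unknown $\la$. The sufficient conditions in that paper rest on log-convexity, either of the mixture, as in Kaluza (1928), or of its L\'evy measure, as in Hansen (1988). For further uses of log-convexity see Sapatinas et al.\ (2011).

Our aim is to replace \eqref{D} by conditions on $F$ itself. We first show that, in deciding whether $F\in\G_*$, any finite number of the inequalities \eqref{D} can be traded for a moment condition (Proposition \ref{general}). Our main result, Proposition \ref{main}, disposes of all the remaining ones when $F$ has unbounded support and $F*F\le CF$ near infinity for some $C<3$. This covers every subexponential density. Membership in $\G_*$ then depends only on the finite moments of $F$, and the bound on $C$ is the best possible. In Section 3 we replace log-convexity of the L\'evy measure by a monotonicity condition on its $n$-th roots. This extends the criterion in Bouzar's Proposition 3.6 and corrects his Proposition 3.8. In Section 4 we carry the main result, with its sharp constant, over to a family of classes that includes the one of Puri and Goldie.

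We end this section with some notation and standard facts. For a distribution $(p_n)$ on $\Zp$ with $p_0>0$ and probability generating function (pgf) $P$, we put
\begin{equation}\label{UB}
U(z)=\frac{P(z)}{p_0}-1=\sum_{n\ge1}u_nz^n,\qquad B(z)=\frac{U(z)}{1+U(z)}=\sum_{n\ge1}b_nz^n .
\end{equation}
The distribution is g.i.d.\ exactly when all $b_n\ge0$. For $N_\la(X)$ we have
\begin{equation}\label{bD}
P(z)=\phi(\la(1-z)),\qquad b_n=\phi(\la)\,\la^nD_n(\la)/n! .
\end{equation}
A g.i.d.\ law on $\Rp$ belongs to every $\G_\la$ (Bouzar (2021), Corollary 2.3), and weak limits of g.i.d.\ laws on $\Rp$ are g.i.d. The coefficient of $z^n$ in a formal power series $V$ is denoted by $[z^n]V$, and $V\preceq W$ means that $[z^n]V\le[z^n]W$ for all $n$. The unit mass at $x$ is $\delta_x$.

\section{Moments and quasi-geometric infinite divisibility}

Let $m_n=E(X^n)$. For those $n\ge1$ with $m_n<\infty$, define $\beta_n$ recursively by
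\begin{equation}\label{beta}
\frac{m_n}{n!}=\sum_{j=1}^n\beta_j\,\frac{m_{n-j}}{(n-j)!}.
\end{equation}
Thus $\beta_n$ is the coefficient of $t^n$ in $1-(\sum_{j=0}^nm_jt^j/j!)^{-1}$. For instance, $\beta_1=m_1$ and $\beta_2=m_2/2-m_1^2$.

\begin{defn}
(i) $F$ satisfies condition $(M)$ if $\beta_n>0$ for every $n\ge2$ such that $m_n<\infty$.

(ii) $F$ satisfies condition $(T_C)$ if it has unbounded support and there is $x_0>0$ such that $(F*F)(A)\le CF(A)$ for all Borel sets $A\subset(x_0,\infty)$.
\end{defn}

Condition $(M)$ is void when $m_2=\infty$. Condition $(T_C)$ holds for every $C>2$ if $F$ has a density $f$ with $(f*f)(x)/f(x)\to2$ as $x\to\infty$. This is the case for all subexponential densities, among them the regularly varying and the lognormal ones (see Foss et al.\ (2013), Chapter 4). The $\beta_n$ are the geometric counterparts of the cumulants, which Puri and Goldie (1979) had already related to the q.i.d.\ property.

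\begin{lemma}\label{limits}
Let $F$ be any distribution on $\Rp$.

(i) If $D_n(\la)\ge0$ for all $n\ge n_0$, then $D_n(\tau)\ge0$ for all $n\ge n_0$ and $0<\tau\le\la$.

(ii) As $\tau\downarrow0$, $D_n(\tau)$ tends to $n!\beta_n$ if $m_n<\infty$, and to $+\infty$ if $m_n=\infty$.
\end{lemma}

\begin{proof}
(i) The function $t\mapsto-1/\phi(\la-t)$ is analytic near every point of $[0,\la)$, and its Taylor coefficients at $0$ are $D_n(\la)/n!$ for $n\ge1$. By Pringsheim's theorem, a power series with eventually nonnegative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence. Hence the radius is at least $\la$, and
$D_n(\tau)=\sum_{j\ge0}D_{n+j}(\la)(\la-\tau)^j/j!\ge0$ for $n\ge n_0$.

(ii) Put $m_j(\tau)=E(X^je^{-\tau X})/\phi(\tau)$, so that $m_j(\tau)\to m_j\le\infty$. For small $t$,
\[
\frac{\phi(\tau-t)}{\phi(\tau)}=\sum_{j\ge0}m_j(\tau)\frac{t^j}{j!},\qquad
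1-\frac{\phi(\tau)}{\phi(\tau-t)}=\phi(\tau)\sum_{n\ge1}D_n(\tau)\frac{t^n}{n!}.
\]
Therefore $\phi(\tau)D_n(\tau)/n!$ is the same polynomial in the $m_j(\tau)$ as $\beta_n$ is in the $m_j$. This settles the case $m_n<\infty$.

The polynomial is $m_n(\tau)/n!$ plus a linear combination of products $m_{j_1}(\tau)\cdots m_{j_k}(\tau)$ with $1\le j_i<n$ and $\sum j_i=n$. By H\"older's inequality, for $j<n$ and $x>0$,
\[
m_j(\tau)\le x^j+m_n(\tau)^{j/n}\bigl(P(X>x)/\phi(\tau)\bigr)^{1-j/n}.
\]
If $m_n=\infty$, letting $\tau\downarrow0$ and then $x\to\infty$ shows that $m_j(\tau)=o(m_n(\tau)^{j/n})$. Each product is then $o(m_n(\tau))$, and $D_n(\tau)\sim m_n(\tau)\to\infty$.
\end{proof}

The exponential laws and $\delta_0$ are g.i.d. All other members of $\G_*$ are described by the next result.

\begin{prop}\label{general}
Let $F$ be a distribution on $\Rp$ that is neither exponential nor $\delta_0$. The following are equivalent.

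(i) $F\in\G_*$.

(ii) $F$ satisfies $(M)$, and for some $\la>0$ we have $D_n(\la)\ge0$ for all but finitely many $n$.
\end{prop}

\begin{proof}
(ii)$\Rightarrow$(i) By Lemma \ref{limits}(i) there is $n_0$ such that $D_n\ge0$ on $(0,\la]$ for $n\ge n_0$. Always $D_1=-\phi'/\phi^2\ge0$. By $(M)$ and Lemma \ref{limits}(ii), $D_n(\tau)>0$ for $2\le n<n_0$ when $\tau$ is small. Hence $F\in\G_\tau$ for small $\tau$.

(i)$\Rightarrow$(ii) Let $F\in\G_\la$. All the $D_n$ are nonnegative on $(0,\la]$, and they are nonincreasing there because $D_n'=-D_{n+1}$. Suppose that $m_n<\infty$ and $\beta_n\le0$ for some $n\ge2$. By Lemma \ref{limits}(ii), $D_n$ vanishes on $(0,\la]$, so $1/\phi$ is a real polynomial $\Pi$ with $\Pi(0)=1$. The identity $\Pi\phi=1$ extends to $\operatorname{Re}\tau>0$, so $\Pi$ has no zeros there. Consequently $\Pi$ is a product of linear and quadratic factors with nonnegative coefficients, and $D_2=-\Pi''\le0$ on $(0,\la]$. This forces $\Pi''=0$. Then $F$ is exponential or $\delta_0$, contrary to assumption.
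\end{proof}

We now look for a condition under which the second requirement in (ii) is automatic. If $p_{n+1}/p_n\to1$, $[z^n]P^2/p_n\to2$ and $P$ has no zeros in the closed unit disc, the asymptotic behavior of $b_n$ is given by Chover et al.\ (1973). The next lemma obtains the sign of $b_n$ from a one-sided bound alone.

\begin{lemma}\label{sign}
Let $U=\sum_{n\ge1}u_nz^n$ with all $u_n>0$, and suppose that $\limsup_n[z^n]U^2/u_n<1$. Then the coefficients $b_n$ of $U/(1+U)$ are positive for all large $n$.
\end{lemma}

\begin{proof}
Choose $0<\gamma<1$ and $J\ge1$ such that $[z^n]U^2\le\gamma u_n$ for $n>J$. Put $S=\sum_{n\le J}u_nz^n$ and $R=U-S$. The series $(S+U)R=U^2-S^2$ has no terms of degree at most $J$. Hence
\begin{equation}\label{key}
(S+U)R\preceq\gamma R,\qquad\text{and in particular}\qquad SR\preceq(\gamma/2)R .
\end{equation}
We write
\begin{equation}\label{split}
\frac U{1+U}=\frac S{1+S}+\frac{R-(S+U)R+SUR}{(1-S^2)(1-U^2)} .
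\end{equation}
By \eqref{key}, the last numerator is $\succeq(1-\gamma)R$. The reciprocal of the denominator has nonnegative coefficients and constant term $1$. So the last term of \eqref{split} is $\succeq(1-\gamma)R$.

It remains to show that $[z^n]\,S/(1+S)=o(u_n)$. The polynomial $S^{J+1}$ has only terms of degree greater than $J$, so $S^{J+1}\preceq\kappa R$ for some constant $\kappa$. By \eqref{key}, $S^k\preceq\kappa(\gamma/2)^{k-J-1}R$ for $k>J$. Also $[z^n]S^k=0$ unless $k\ge n/J$. Hence, for any sequence $(e_k)$ of at most polynomial growth and $n\ge J(J+1)$,
\begin{equation}\label{head}
\Bigl|[z^n]\sum_{k\ge1}e_kS^k\Bigr|\le\kappa\,u_n\sum_{k\ge n/J}|e_k|(\gamma/2)^{k-J-1}=o(u_n).
\end{equation}
Taking $e_k=(-1)^{k-1}$, we obtain $\liminf b_n/u_n\ge1-\gamma>0$.
\end{proof}

We can now prove the main result.

\begin{prop}\label{main}
Let $F$ be a distribution on $\Rp$ that satisfies $(T_C)$ for some $C<3$.

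(i) $F\in\G_*$ if and only if $F$ satisfies $(M)$.

(ii) If $\la_0>0$ and $3\phi(\la_0)>C$, there is $n_0$ such that, for every $0<\la\le\la_0$, $F\in\G_\la$ if and only if $D_n(\la)\ge0$ for $2\le n<n_0$.

\noindent The bound on $C$ is sharp: there is a distribution that satisfies $(M)$ and $(T_3)$ but is not in $\G_*$.
\end{prop}

\begin{proof}
Let $(p_n)$ be the distribution of $N_{\la_0}(X)$ and $P$ its pgf. Then $P^2$ is the pgf of the Poisson mixture generated by $F*F$. Splitting the mixing integral at $x_0$ gives
\[
[z^n]P^2\le Cp_n+\frac{(\la_0x_0)^n}{n!},\qquad\text{while}\qquad
p_n\ge\frac{(2\la_0x_0)^n}{n!}\int_{(2x_0,\infty)}e^{-\la_0x}\,F(dx)>0 .
\]
Thus $\limsup[z^n]P^2/p_n\le C$. With $U$ as in \eqref{UB},
\[
\limsup_n\frac{[z^n]U^2}{u_n}=\limsup_n\frac{[z^n]P^2}{p_0p_n}-2\le\frac C{\phi(\la_0)}-2<1 .
\]
By Lemma \ref{sign} and \eqref{bD}, $D_n(\la_0)>0$ for all $n$ from some $n_0$ on. Part (ii) now follows from Lemma \ref{limits}(i) and \eqref{D}.

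Since $C<3$, a number $\la_0$ as in (ii) exists. Moreover $F\ne\delta_0$, and $F$ is not exponential, because $(f*f)/f$ tends to infinity for an exponential density $f$. Proposition \ref{general} therefore gives (i). Sharpness is proved in Example 3 below.
\end{proof}

\begin{cor}
(i) Let $F$ satisfy $(T_C)$ for some $C<3$. If $m_2=\infty$, then $F\in\G_*$. If $m_2<\infty=m_3$, then $F\in\G_*$ if and only if its standard deviation exceeds its mean.

(ii) $\G_*$ is dense in total variation in the set of all distributions on $\Rp$.
\end{cor}

\begin{proof}
Part (i) is immediate. For (ii) it is enough to approximate a law $F_0$ with bounded support. Let $F_1$ have density $x^{-2}$ on $(1,\infty)$, and put $F=(1-\ep)F_0+\ep F_1$. Near infinity, $F$ has density $\ep x^{-2}$, and $F*F$ has a density asymptotic to $(2\ep(1-\ep)+2\ep^2)x^{-2}=2\ep x^{-2}$. By (i), $F\in\G_*$.
\end{proof}

We close the section with two examples and the counterexample announced above. The laws in the first two are never g.i.d. Indeed, their LST's are $o(1/\tau)$ as $\tau\to\infty$, which is impossible for $1/(1+\psi)$ with $\psi$ concave.

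\medskip\noindent
1) \emph{The Pareto law with density $\alpha x^{-\alpha-1}$ on $(1,\infty)$, $\alpha>0$, is in $\G_*$ if and only if $\alpha<1+\sqrt2$.} For $\alpha\le2$ we have $m_2=\infty$. For $\alpha>2$, the inequality $\beta_2>0$ reads $(\alpha-1)^2>2\alpha(\alpha-2)$, that is, $\alpha<1+\sqrt2$. In that range $m_3=\infty$, so there is no other condition.

\medskip\noindent
2) \emph{A lognormal law is in $\G_*$ if and only if $v=\operatorname{Var}(\log X)>\log2$.} Put $\mu_n=m_n/n!$. Then $\mu_{n+1}\mu_{n-1}/\mu_n^2=e^vn/(n+1)$, so $\beta_2>0$ exactly when $e^v>2$. In that case $\mu_{n+1}/\mu_n$ is strictly increasing. As in Kaluza (1928), \eqref{beta} gives
\[
\mu_n\beta_{n+1}=\sum_{j=1}^n\beta_j(\mu_{n+1}\mu_{n-j}-\mu_n\mu_{n+1-j}),
\]
and all $\beta_n$ are positive by induction.

\medskip\noindent
3) \emph{A distribution with infinite mean and $F*F\le3F$ that is not in $\G_*$.} The function
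$g(t)=(3-\sqrt{9-8t})/2$ is a pgf and satisfies $3g-g^2=2t$. (Carlen et al.\ (2021) use the same square-root series to describe the solutions of $f\ge f*f$.) The function $h=1-1/g$ is analytic near $1$, and $h'=2/(g^2(3-2g))$. Since $y^2(3-2y)$ has a nondegenerate maximum at $y=1$ and $g'(1)>0$,
\begin{equation}\label{h}
h''(1)=0<h'''(1).
\end{equation}

Let $x_k=2^{4^k}$ and $\ep_k=1/x_k$, so that $\ep_{k+1}=\ep_k^4$. Let $\sigma=\sum_{k\ge k_0}\ep_k\delta_{x_k}$, and denote its mass by $s$. We take $k_0$ so large that $s<1$ and $h$ is analytic in $|t-1|<4s$. Then
\[
h(1-s+t)=\sum_{j\ge0}h_jt^j,\qquad \kappa:=\sum_{j\ge0}|h_j|(2s)^j<\infty .
\]
Let $\omega$ be the LST of $\Omega=(1-s)\delta_0+\sigma$, and let $F$ have LST $\phi=g(\omega)$. Then $F*F=3F-2\Omega\le3F$. Also $F\ge\frac23\Omega$, so $F$ has infinite mean. Hence $(T_3)$ and $(M)$ hold.

The finite signed measure $H=\sum_jh_j\sigma^{*j}$ has LST $1-1/\phi$, so that
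$\int P(N_\la(x)=n)\,H(dx)=\la^nD_n(\la)/n!$ for $n\ge1$. If $F$ were in $\G_\la$, we would therefore have
\begin{equation}\label{Ik}
I_k:=\int q_k\,dH\ge0,\qquad\text{where } q_k(x)=P\bigl(\tfrac32\la x_k<N_\la(x)<\tfrac52\la x_k\bigr).
\end{equation}
We estimate $I_k$ as $k\to\infty$, with $\la$ fixed. Put
\[
\sigma_k=\sum_{k_0\le l<k}\ep_l\delta_{x_l},\qquad H_{k,i}=\sum_{j\ge i}\binom ji h_j\,\sigma_k^{*(j-i)} .
\]
Replacing $\sigma$ by $\sigma_k+\ep_k\delta_{x_k}$ changes $H$ by at most $2\ep_k^4\sum_jj|h_j|s^{j-1}$ in total variation. The total variation of $H_{k,i}$ is at most $\kappa s^{-i}$. By the binomial theorem,
\[
H=\sum_{i=0}^3\ep_k^i\,\delta_{ix_k}*H_{k,i}+O(\ep_k^4)\quad\text{in total variation.}
\]
For $i\le3$, only the terms with $j>x_k/(4x_{k-1})=x_k^{3/4}/4$ contribute to $H_{k,i}$ outside $[0,x_k/4]$. As $|h_j|s^j\le\kappa2^{-j}$, their total variation is $O(\ep_k^4)$. By Chernoff's bounds for the Poisson law, uniformly on $[ix_k,(i+\frac14)x_k]$, $q_k$ is exponentially small in $x_k$ for $i=0,1,3$, and so is $1-q_k$ for $i=2$. Finally, $H_{k,2}$ has total mass $h''(t_k)/2$, where $t_k=1-\sum_{l\ge k}\ep_l=1-\ep_k+O(\ep_k^4)$. By \eqref{h},
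\[
I_k=\tfrac12\ep_k^2\,h''(t_k)+O(\ep_k^4)=-\tfrac12h'''(1)\,\ep_k^3+O(\ep_k^4).
\]
This contradicts \eqref{Ik} for large $k$. Since $\la$ was arbitrary, $F\notin\G_*$.

\section{L\'evy measures, log-convexity and log-concavity}

We turn to criteria at a prescribed intensity, with no assumption on the tail. For an i.d.\ distribution on $\Zp$ with $p_0>0$, write $P(z)=p_0\exp(\sum_{n\ge1}c_nz^n/n)$. Its L\'evy measure puts mass $c_n/n\ge0$ at $n$. In the notation of Hansen (1988) and Bouzar (2021), $c_n=r_{n-1}$. As in those papers, log-convexity (resp.\ log-concavity) refers to this sequence and means that $c_{n-1}c_{n+1}\ge c_n^2$ (resp.\ $\le c_n^2$) for $n\ge2$. The $b_n$ of \eqref{UB} are determined by either of the equivalent relations
\begin{equation}\label{rec}
1-B(z)=\exp\Bigl(-\sum_{n\ge1}\frac{c_n}{n}z^n\Bigr),\qquad nb_n=c_n-\sum_{j=1}^{n-1}b_jc_{n-j}
\end{equation}
(see Bouzar (2021), Lemma 3.3). They make sense formally for any sequence $(c_n)$. We need the following comparison lemma.

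\begin{lemma}\label{compare}
Let $c_n\ge0$, let $0\le w_1\le w_2\le\cdots$, and put $\tilde c_n=w_n^nc_n$. Let $(b_n)$ and $(\tilde b_n)$ correspond to $(c_n)$ and $(\tilde c_n)$ by \eqref{rec}. If all $b_n\ge0$, then $\tilde b_n\ge w_n^nb_n\ge0$ for all $n$.
\end{lemma}

\begin{proof}
Fix $k\ge2$. For $t\ge0$ let $c_n(t)=c_n$ if $n<k$ and $c_n(t)=e^{nt}c_n$ if $n\ge k$. Let $B_t=\sum b_n(t)z^n$ be given by \eqref{rec}. Then $b_n(t)=b_n$ for $n<k$, and
\[
\frac{\partial B_t}{\partial t}=(1-B_t)\sum_{n\ge k}c_n(t)z^n .
\]
For $n\ge k$, comparing coefficients and using the recursion in \eqref{rec} gives
\[
b_n'(t)=c_n(t)-\sum_{j=1}^{n-k}b_j(t)c_{n-j}(t)=nb_n(t)+\sum_{j=n-k+1}^{n-1}b_j(t)c_{n-j}(t).
\]
If $b_1(t),\dots,b_{n-1}(t)$ are nonnegative for all $t\ge0$, it follows that $e^{-nt}b_n(t)$ is nondecreasing. By induction, $b_n(t)\ge e^{nt}b_n\ge0$ for all $n\ge k$.

Now fix $n$. Since $\tilde b_n$ is a polynomial in $\tilde c_1,\dots,\tilde c_n$, we may assume by continuity that $w_1>0$. Multiplying each $c_j$ by $w_1^j$ multiplies each $b_j$ by $w_1^j$. After this, apply the step above successively for $k=2,\dots,n$, with $e^t=w_k/w_{k-1}$. All the $b_j$ remain nonnegative at each step. At the end the first $n$ terms of the sequence are $\tilde c_1,\dots,\tilde c_n$, and
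$\tilde b_n\ge w_1^n\prod_{k=2}^n(w_k/w_{k-1})^n\,b_n=w_n^nb_n$.
\end{proof}

When all $c_n=1$ and $w_n\in\{0,1\}$, the lemma reduces to the classical fact that the Weierstrass factors $(1-z)\exp(z+\dots+z^k/k)$ have nonpositive coefficients after the constant term (see the proof of Lemma 15.8 in Rudin (1987)). Poisson mixtures allow us to transfer the lemma to $\Rp$.

\begin{prop}\label{weights}
Let $F$ be a g.i.d.\ distribution on $\Rp$ with L\'evy measure $\nu$, and let $w:(0,\infty)\to[0,1]$ be nondecreasing. Then the distribution with LST
\begin{equation}\label{w}
\exp\Bigl(-\int_0^\infty(1-e^{-\tau x})\,w(x)^x\,\nu(dx)\Bigr)
\end{equation}
is g.i.d. In particular, removing all jumps below a given level preserves the g.i.d.\ property.
\end{prop}

\begin{proof}
Since $-\log\phi(\tau)=\log(1+\psi(\tau))=O(\log\tau)$, $F$ has no drift. The g.i.d.\ rv $N_\la(X)$ thus has L\'evy masses $\nu_n=\int P(N_\la(x)=n)\,\nu(dx)$, $n\ge1$. By Lemma \ref{compare} with $w_n=w(n/\la)^{1/\la}$, the compound Poisson rv $Y_\la$ with L\'evy masses $w(n/\la)^{n/\la}\nu_n$ is g.i.d. Hence so is $Y_\la/\la$, and
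\[
-\log E(e^{-\tau Y_\la/\la})=\int_0^\infty E\,f\bigl(N_\la(x)/\la\bigr)\,\nu(dx),\qquad f(y)=(1-e^{-\tau y})w(y)^y,\quad f(0)=0 .
\]
Suppose first that $w$ is continuous. Then $f$ is continuous on $\Rp$ and $0\le f(y)\le\min(1,\tau y)$. The integrand is at most $\min(1,\tau x)$ and tends to $f(x)$ as $\la\to\infty$. So \eqref{w} is the LST of a weak limit of g.i.d.\ laws, and the result follows.

A general $w$ is a pointwise limit of continuous nondecreasing functions with values in $[0,1]$. To obtain them, interpolate $w$ linearly on finite sets that increase to a dense set containing its discontinuities, and extend by constants. Dominated convergence completes the proof.
\end{proof}

\begin{cor}\label{roots}
(i) An i.d.\ distribution on $\Zp$ with $p_0>0$ is g.i.d.\ if $c_n^{1/n}$ is nondecreasing.

(ii) An i.d.\ distribution on $\Rp$ with no drift and L\'evy density $k(x)/x$ is g.i.d.\ if $k(x)^{1/x}$ is nondecreasing.
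\end{cor}

\begin{proof}
For (i), apply Lemma \ref{compare} to the constant sequence $1$, for which $B(z)=z$, with $w_n=c_n^{1/n}$. In (ii), $w(x)=k(x)^{1/x}$ is at most $1$, because $k(x)/x$ is integrable at infinity. Apply Proposition \ref{weights} to the exponential law with L\'evy density $e^{-\ep x}/x$, and let $\ep\downarrow0$.
\end{proof}

\begin{prop}\label{shape}
Let $F\ne\delta_0$ be $\la$-q.i.d., and let $(c_n)$ be the sequence attached to $N_\la(X)$.

(i) If $c_n^{1/n}$ is nondecreasing, then $F\in\G_\la$.

(ii) If $(c_n)$ is log-convex, the converse of (i) holds, and both properties are equivalent to $c_1^2\le c_2$.

(iii) If $(c_n)$ is log-concave, the converse of (i) holds, and both properties are equivalent to the following: all $c_n$ are positive and $c_n\le\rho^n$ for all $n$, where $\rho=\lim c_{n+1}/c_n$.
\end{prop}

\begin{proof}
Part (i) is Corollary \ref{roots}(i). For the rest, note that $b_1=c_1=-\la\phi'(\la)/\phi(\la)>0$.

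(ii) If $F\in\G_\la$, then $c_2-c_1^2=2b_2\ge0$. If $c_1^2\le c_2$, the sequence $1,c_1,c_2,\dots$ is positive and log-convex, so $(\log c_n)/n$ is nondecreasing.

(iii) Let $F\in\G_\la$. By \eqref{rec}, $c_{n+1}\ge c_1c_n$. Thus all $c_n$ are positive, and $c_{n+1}/c_n$ decreases to a limit $\rho\ge c_1$. For $0\le x<1$ the series $\sum c_nz^n/n$ converges at $z=x/\rho$, and hence so does its exponential $\sum_{k\ge0}B(z)^k$. All coefficients being nonnegative, $B(x/\rho)<1$. Therefore $B(1/\rho)\le1$ and $B(x/\rho)\le x$, which gives
\[
\sum_{n\ge1}c_n\rho^{-n}\,\frac{x^n}n=-\log\bigl(1-B(x/\rho)\bigr)\le-\log(1-x).
\]
The sequence $c_n\rho^{-n}$ is nondecreasing. Dividing by $-\log(1-x)$ and letting $x\uparrow1$, we find that its limit is at most $1$. Hence $c_n\le\rho^n$ for all $n$.

Conversely, if $0<c_n\le\rho^n$ for all $n$, then $c_n^{1/n}\le\rho\le c_{n+1}/c_n$. This is the same as $c_n^{1/n}\le c_{n+1}^{1/(n+1)}$, and (i) applies.
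\end{proof}

\begin{remark}
The equivalence of $F\in\G_\la$ and $c_1^2\le c_2$ in (ii) is due to Bouzar (2021, Proposition 3.6). It is recovered here from (i), which needs no assumption on the shape of $(c_n)$. Lemma 3.7 and Proposition 3.8 of that paper state, without proof, that the criterion in the log-concave case is $c_1^2\ge c_2$. This is not correct. The gamma law with LST $(1+\tau)^{-\alpha}$ has the log-concave sequence $c_n=\alpha(\la/(1+\la))^n$. Here $c_1^2\ge c_2$ means $\alpha\ge1$, whereas by (iii) the law is in $\G_\la$ exactly when $\alpha\le1$.
\end{remark}

\begin{remark}
Monotonicity of the weights is necessary in the following sense. Take $c_n=w_n^{tn}$ with arbitrary $w_n>0$. By \eqref{rec}, $b_n=t\log(w_n/w_{n-1})+O(t^2)$ as $t\downarrow0$, for each $n\ge2$. So the $b_n$ are nonnegative for every $t>0$ if and only if $(w_n)$ is nondecreasing. This is an analogue, for L\'evy measures, of Kendall's (1967) description of the positive renewal sequences all of whose powers are renewal sequences.
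\end{remark}

\section{Generalizations}

For $\theta>0$ let $\varphi_\theta(\tau)=(1+\theta\tau)^{-1/\theta}$, and let $\varphi_0(\tau)=e^{-\tau}$. Denote by $\G^\theta_\la$ the class of all $F$ for which $N_\la(X)$ has a pgf of the form $\varphi_\theta(c(1-Q(z)))$, with $c\ge0$ and $Q$ a pgf. Put $\G_*^\theta=\bigcup_{\la>0}\G_\la^\theta$. The value $\theta=1$ gives the classes of Section 2, and $\theta=0$ gives those of Puri and Goldie (1979). For a positive integer $\theta$, these are the quasi-$\mathcal N$-i.d.\ classes of Bouzar (2021, Section 4) for the family of counting variables with pgf's $z\,(p/(1-(1-p)z^\theta))^{1/\theta}$, $0<p<1$.

Let $L=-\varphi_\theta^{-1}$, so that $L(x)=(1-x^{-\theta})/\theta$ for $\theta>0$ and $L(x)=\log x$ for $\theta=0$. When $m_n<\infty$, let $\beta_n^\theta$ be the coefficient of $t^n$ in $L(\sum_{j=0}^nm_jt^j/j!)$. In particular, $n!\beta_n^0$ is the $n$-th cumulant of $F$.

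\begin{prop}\label{theta}
Let $\theta\ge0$ and $C_\theta=2+2/(1+\theta)$. Suppose that $F$ satisfies $(T_C)$ for some $C<C_\theta$. Then $F\in\G_*^\theta$ if and only if $\beta_n^\theta>0$ for every $n\ge2$ such that $m_n<\infty$. On the other hand, there is a distribution with infinite mean and $F*F\le C_\theta F$ that is not in $\G_*^\theta$.
\end{prop}

\begin{proof}
Put $a=1+\theta$, and redefine $D_n=(-1)^n(L\circ\phi)^{(n)}$. The numbers $\la^nD_n(\la)/n!$ are the Taylor coefficients of $L(\phi(\la(1-z)))$. If they are nonnegative for $n\ge1$, the series converges on $[0,1)$ by Pringsheim's theorem, and its sum tends to $0$ at $1$. Hence $F\in\G_\la^\theta$ if and only if $D_n(\la)\ge0$ for all $n\ge1$.

We have $L(xy)=L(x)+x^{-\theta}L(y)$. It follows that $\phi(\tau)^\theta D_n(\tau)/n!$ is the same polynomial in the $m_j(\tau)$ as $\beta_n^\theta$ is in the $m_j$. Since $L'(1)=1$, Lemma \ref{limits} and its proof remain valid with $\beta_n^\theta$ in place of $\beta_n$. It also follows that $D_n(\la)$ has the sign of $[z^n]L(1+U)$, where $U$ is the series \eqref{UB} of $N_\la(X)$.

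\emph{Sufficiency.} Take $\la$ so small that $C/\phi(\la)-2<2/a$. As in the proofs of Proposition \ref{main} and Lemma \ref{sign}, we can write $U=S+R$ in such a way that \eqref{key} holds with some $0<\gamma<2/a$. Put $Y=(S+U)/2$ and $V=R/(1+Y)$. Then $YR\preceq(\gamma/2)R$, and therefore $V=(R-YR)/(1-Y^2)\succeq0$. Since $L'(x)=x^{-a}$,
\begin{equation}\label{int}
L(1+U)-L(1+S)=R\,(1+Y)^{-a}\int_{-1/2}^{1/2}(1+tV)^{-a}\,dt .
\end{equation}
The odd powers of $V$ integrate to zero, so the integral has nonnegative coefficients and constant term $1$. Moreover, as $a\ge1$,
\[
R\,(1+Y)^{-a}=(R-aYR)\exp\Bigl(\sum_{k\ge1}\frac{a^k+(-1)^ka}{k}\,Y^k\Bigr)\succeq\Bigl(1-\frac{a\gamma}2\Bigr)R .
\]
Hence \eqref{int} is $\succeq(1-a\gamma/2)R$. The estimate \eqref{head} needs only $\gamma<2$, and it gives $[z^n]L(1+S)=o(u_n)$. Thus $D_n(\la)>0$ for all large $n$. If the $\beta_n^\theta$ in the statement are positive, Lemma \ref{limits} shows that $F\in\G_\tau^\theta$ for small $\tau$.

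\emph{Necessity.} Let $F\in\G_\la^\theta$, and suppose that $m_n<\infty$ and $\beta_n^\theta\le0$ for some $n\ge2$. As in Proposition \ref{general}, $L\circ\phi$ is a polynomial. If $\theta=0$, it is linear, because $\log\phi(\tau)=O(\tau)$, and $F$ is degenerate. If $\theta>0$, then $\Pi=\phi^{-\theta}$ is a polynomial, and $\phi'/\phi=-\Pi'/(\theta\Pi)$ on $\operatorname{Re}\tau>0$. A zero of $\Pi$ there would give the logarithmic derivative of the analytic function $\phi$ a negative residue, which is impossible. So $\Pi$ has nonnegative coefficients, and $D_2=-\Pi''/\theta\ge0$ on $(0,\la]$ forces $\Pi''=0$. Then $F$ is $\delta_0$ or a gamma law. Degenerate laws have bounded support, and $(f*f)/f\to\infty$ for a gamma density $f$. In each case $(T_C)$ fails, a contradiction.

\emph{Sharpness.} Let $C=C_\theta>2$ and $g(t)=\bigl(C-\sqrt{C^2-4(C-1)t}\bigr)/2$. This is a pgf, analytic at $1$, with $Cg-g^2=(C-1)t$. For $h=L\circ g$ we have $h'=(C-1)/(g^a(C-2g))$. The derivative of $y^a(C-2y)$ is $2(a+1)y^{a-1}(1-y)$, so this function has a nondegenerate maximum at $1$, and \eqref{h} holds. Define $F$ and $H$ as in Example 3, with these $g$ and $h$. Then $F*F=CF-(C-1)\Omega$, $F$ has infinite mean, and $H$ has LST $L\circ\phi$. The estimate of $I_k$ used only \eqref{h} and the analyticity of $h$ near $1$. It therefore shows that $F\notin\G_*^\theta$.
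\end{proof}

Taking $\theta=0$, we obtain the following result for classical infinite divisibility.

\begin{cor}
Let $F$ satisfy $(T_C)$ for some $C<4$. Then $F$ is $\la$-q.i.d.\ for some $\la>0$ if and only if its $n$-th cumulant is positive for every $n\ge3$ such that $m_n<\infty$. In particular, this is always the case when $m_3=\infty$. Both statements are false for $C=4$.
\end{cor}

\section*{References}
\begin{enumerate}
\item E.E. Aly and N. Bouzar, On geometric infinite divisibility and stability, Annals of the Institute of Statistical Mathematics, 52 (2000), 790--799.
\item N. Bouzar, Quasi-geometric infinite divisibility, arXiv preprint (December 2021).
\item E.A. Carlen, I. Jauslin, E.H. Lieb, and M.P. Loss, On the convolution inequality $f\ge f\star f$, International Mathematics Research Notices (2021); arXiv:2002.04184.
\item J. Chover, P. Ney, and S. Wainger, Functions of probability measures, Journal d'Analyse Math\'ematique, 26 (1973), 255--302.
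\item S. Foss, D. Korshunov, and S. Zachary, \textit{An Introduction to Heavy-Tailed and Subexponential Distributions}, Second ed., Springer, New York (2013).
\item B.G. Hansen, On log-concave and log-convex infinitely divisible sequences and densities, Annals of Probability, 16 (1988), 1832--1839.
\item T. Kaluza, \"Uber die Koeffizienten reziproker Potenzreihen, Mathematische Zeitschrift, 28 (1928), 161--170.
\item D.G. Kendall, Renewal sequences and their arithmetic, in \textit{Symposium on Probability Methods in Analysis}, Lecture Notes in Mathematics 31, Springer, Berlin (1967), 147--175.
\item L.B. Klebanov, G.M. Maniya, and I.A. Melamed, A problem of Zolotarev and analogs of infinitely divisible and stable distributions in a scheme for summing a random number of random variables, Theory of Probability and its Applications, 29 (1984), 791--794.
\item P.S. Puri and C.M. Goldie, Poisson mixtures and quasi-infinite divisibility of distributions, Journal of Applied Probability, 16 (1979), 138--153.
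\item W. Rudin, \textit{Real and Complex Analysis}, Third ed., McGraw-Hill, New York (1987).
\item T. Sapatinas, D.N. Shanbhag, and A.K. Gupta, Some new approaches to infinite divisibility, Electronic Journal of Probability, 16 (2011), 2359--2374.
\end{enumerate}

\end{document}
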